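# Superlinear Convergence of the Long-Step Barrier Method for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sharply the parameter of the primal logarithmic barrier method, with Newton directions and exact line searches, can be reduced before recentering becomes expensive. We consider any strictly feasible convex quadratic program with a nonempty bounded optimal set, without assuming strict complementarity or nondegeneracy. If $\mu$ is small enough and the Newton decrement is at most $\sqrt\mu$, then after replacing $\mu$ by $\mu^\sigma$, $1<\sigma<3/2$, two line searches return to the region of quadratic convergence. The exponent is sharp: on one example the number of line searches is unbounded for every $\sigma\in(3/2,2)$. With an adaptive parameter and centering tolerance, the method passes from an approximate center for $\mu_0$ to one for some $\mu\le\mu_f$ in $O(n^{2.5}\ln(2n\kappa)+n^2\ln\ln(\mu_0/\mu_f))$ Newton steps, where $\kappa$ depends only on the constraint matrix and the Hessian.

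**Key Words.** Convex quadratic programming, Logarithmic barrier function, Exact line search, Superlinear convergence, Strict complementarity.

## 1. Introduction

The logarithmic barrier method [5] alternates between reducing a parameter $\mu$ and approximately minimizing a barrier function. Anstreicher, den Hertog, Roos, and Terlaky [2] analysed it for convex quadratic programming (QP), with exact line searches along Newton directions. Their bound on the number of steps that follow the update $\mu:=(1-\theta)\mu$ grows like $n/(1-\theta)$ as $\theta\to1$. This raises the question of how close to one $\theta$ can be before the true number of steps becomes unbounded.

The local theory suggests a pessimistic answer. M. H. Wright [15] showed that the first full Newton step after a large reduction is typically infeasible. S. J. Wright and Jarre [17] observed that its direction is nevertheless good when the objective is linear. S. J. Wright [16] deduced superlinear convergence for linear objectives, under nondegeneracy and strict complementarity.

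A quadratic program need not have a strictly complementary solution. Some variables then behave like $\sqrt\mu$ along the central path [8], [18], and Monteiro and Wright [10] proved that a broad class of first-order primal–dual methods cannot converge superlinearly. Mizuno [7], Sturm [12], and Stoer, Wechs, and Mizuno [11] restored superlinear convergence with new steps, based on an estimate of the optimal partition or on higher-order expansions.

For linear programming (LP) there are also global results. Vavasis and Ye [13] showed that the central path has $O(n^2)$ curved parts, whose length is controlled by the constraint matrix; see [1] and [4] for later improvements. Monteiro and Tsuchiya [9] used this structure to bound the iteration count of a primal–dual predictor–corrector method by $O(n^{3.5}\ln(\bar\chi_A^*+n)+n^2\ln\ln(\mu_0/\mu_f))$, where $\bar\chi_A^*$ is a condition number of the constraint matrix.

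We show that for QP the inner iteration of [2] needs no new step. Only the schedule for $\mu$ and the centering tolerance have to change. Under the assumptions of Section 2 we prove the following.

- For small $\mu$ and a well-centered iterate, the update $\mu:=\mu^\sigma$ with $\sigma<3/2$ is followed by only two line searches before Newton's method converges quadratically (Theorem 2).
- For $3/2<\sigma<2$ the number of line searches can be unbounded, even from an exact center (Theorem 4).
- An adaptive schedule needs $O(n^{2.5}\ln(2n\kappa)+n^2\ln\ln(\mu_0/\mu_f))$ Newton steps, and never more than $O(\sqrt n\ln(\mu_0/\mu_f))$ (Theorem 3).

To our knowledge, these are the first superlinear convergence results for this inner iteration without strict complementarity. They also extend a bound of the type in [9] from LP to QP, where [10] rules out such a bound for the corresponding primal–dual method.

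The mechanism involves two of the proximity measures of [2], $\|p\|$ and $\|p\|_H$, which coincide for LP. In the first line search $\|p\|^2$ dominates $\|p\|_H^2-\|p\|^2$. The step is very short, and it places the variables that are proportional to $\mu$, as in [17]. In the second line search the difference dominates. The step is almost full, and it places the variables that are proportional to $\sqrt\mu$.

Section 2 describes the central path, in the spirit of [13]. Section 3 analyses the two line searches. Section 4 states the adaptive algorithm, Section 5 proves the convergence results, and Section 6 contains further remarks.

NOTATION. We write $e$ for the all-one vector, $e_N$ for the indicator vector of a set $N$, and $X=\operatorname{diag}(x)$. Products and quotients of vectors are componentwise. For $a,b>0$ we put $[a:b]=\min\{a/b,b/a\}$, so that $[a:b][b:c]\le[a:c]$. In Sections 2–4 constants in $O(\cdot)$ are absolute, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The symbol $O^*(t)$ denotes a number or vector whose entries are at most $(2n)^{c}t$ in absolute value, for an absolute constant $c$.

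## 2. Properties of the Central Path

Consider

$$\text{(QP)}\qquad \min\{q(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$

where $Q$ is symmetric positive semidefinite and $A$ has full row rank $m$, $0\le m<n$. We assume throughout that there is a feasible $x>0$, and that the optimal set is nonempty and bounded. Then

$$f(x,\mu)=q(x)/\mu-\sum_j\ln x_j$$

has a unique feasible minimizer $x(\mu)$ for each $\mu>0$. The vector $s(\mu)=\mu e/x(\mu)$ has the form $c+Qx(\mu)-A^Ty$. We fix an optimal solution $x^*$ and a dual slack $s^*=c+Qx^*-A^Ty^*\ge0$ with $x^*s^*=0$.

Choose any factorization $Q=F^TWF$, where $F$ has $k\le n$ rows and $W=\operatorname{diag}(w)$ with $w>0$. Let the columns of $V$ be a basis of $\ker A$, and put

$$Y=\begin{pmatrix}V\\FV\end{pmatrix}.$$

Let $\kappa\ge1$ be the largest absolute entry of the matrices $YY_I^{-1}$, where $Y_I$ ranges over the nonsingular square submatrices formed by rows of $Y$. This is the circuit imbalance [4] of the range of $Y$. It does not depend on $b$, $c$, or $W$.

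For $x>0$ and $\mu>0$ define

$$d=\big(x_1,\dots,x_n,\sqrt{\mu/w_1},\dots,\sqrt{\mu/w_k}\big),\qquad D=\operatorname{diag}(d).$$

Let $\Pi=\Pi(x,\mu)$ be the orthogonal projector onto the range of $D^{-1}Y$. Its leading $n\times n$ block is

$$P=Z(Z^THZ)^{-1}Z^T,\qquad Z=X^{-1}V,\quad H=I+XQX/\mu .$$

LEMMA 1. *For all $i,j$ we have $|\Pi_{ij}|\le\min\{1,\kappa[d_i:d_j]\}$.*

PROOF. By the Cauchy–Binet formula, a weighted least-squares operator is a convex combination of the basic solution operators $u\mapsto Y_I^{-1}u_I$; see [3]. Hence the entries of $D\Pi D^{-1}=Y(Y^TD^{-2}Y)^{-1}Y^TD^{-2}$ are at most $\kappa$ in absolute value. The claim follows because $\Pi$ is a symmetric projector. □

Put

$$\xi(x,\mu)=W^{1/2}F(x-x^*)/\sqrt\mu,\qquad \xi(\mu)=\xi(x(\mu),\mu).$$

At a center $x=x(\mu)$, $s=s(\mu)$, the vectors

$$a=(e-x^*/x,\ \xi(\mu)),\qquad a^\perp=(e-s^*/s,\ -\xi(\mu))$$

satisfy

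$$\Pi a=a,\qquad \Pi a^\perp=0. \tag{1}$$

The first equation holds because $x-x^*\in\ker A$. The second holds because $V^T(s-s^*-Q(x-x^*))=0$. Expanding $a^Ta^\perp=0$ gives

$$\sum_j x_j^*/x_j+\sum_j s_j^*/s_j+\|\xi(\mu)\|^2=n. \tag{2}$$

We call the following functions of $\mu$ *scales*, of *exponent* $0$, $\frac12$, and $1$ respectively:

$$x_j^*\ \ (x_j^*>0),\qquad \sqrt{\mu/w_l}\ \ (1\le l\le k),\qquad \mu/s_j^*\ \ (s_j^*>0).$$

Put $G=4n^3\kappa$.

LEMMA 2. *For every $\mu$ and $j$ there is a scale $\ell$ with $[x_j(\mu):\ell(\mu)]\ge1/G$.*

PROOF. Let $t$ be the largest value of $[x_j:\ell(\mu)]$ over all scales, or $0$ if there are none. From (1) we have $a=\Pi(a-a^\perp)$, and row $j$ of this equation reads

$$1=\frac{x_j^*}{x_j}+\sum_{i\le n}\Pi_{ji}\Big(\frac{s_i^*}{s_i}-\frac{x_i^*}{x_i}\Big)+2\sum_{l\le k}\Pi_{j,n+l}\,\xi_l(\mu).$$

By (2), the nonzero ratios satisfy

$$x_i^*/x_i\le n^2[x_i:x_i^*],\qquad s_i^*/s_i\le n^2[x_i:\mu/s_i^*]. \tag{3}$$

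At most one of them is nonzero for each $i$. Lemma 1 now gives $1\le(n^2+n^3\kappa+2n\kappa)t\le Gt$. □

A value $\mu_c$ is *critical* if two scales of different exponents agree there. There are at most $n^2/4+nk\le2n^2$ critical values. Define

$$\varepsilon(\mu)=G^3\max_{\mu_c}[\mu:\mu_c]^{1/2},$$

with $\varepsilon=0$ if there is no critical value. Any two scales of different exponents satisfy

$$[\ell(\mu):\ell'(\mu)]\le\varepsilon(\mu)/G^3. \tag{4}$$

The next lemma shows that, away from the critical values, every variable follows a power law.

LEMMA 3. *Suppose that $\varepsilon\le\eta\le1$ on an interval $J$. Then $\{1,\dots,n\}$ can be partitioned into sets $B,T,N$ with the following properties. Put $\pi_j=0,\frac12,1$ on $B,T,N$ respectively, and $\pi_i=\frac12$ for $i>n$. For $\mu,\mu'\in J$, with $d$ and $P$ evaluated at $(x(\mu),\mu)$:*

(a) *$\kappa[d_i:d_j]\le\eta$ if $\pi_i\ne\pi_j$.*

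(b) *$x_j^*/x_j(\mu)\le\eta$ for $j\notin B$, and $x_j(\mu)s_j^*/\mu\le\eta$ for $j\notin N$.*

(c) *$(Pe)_j=\pi_j+O^*(\eta)$.*

(d) *$x_j(\mu')=(\mu'/\mu)^{\pi_j}x_j(\mu)\exp(O^*(\eta))$ and $\xi(\mu')=\xi(\mu)+O^*(\eta)$.*

PROOF. By (4), all scales that satisfy Lemma 2 for given $j$ and $\mu$ have the same exponent $\pi_j$. The three subsets of $J$ on which it takes its three values are closed and disjoint, so $\pi_j$ is constant on $J$. Parts (a) and (b) follow from Lemma 2, (3), and (4), even with $\varepsilon(\mu)$ in place of $\eta$.

Let a dot denote $\mu\,d/d\mu$. Differentiating $V^T(c+Qx-\mu X^{-1}e)=0$ gives $\dot x/x=Pe$. Therefore

$$u:=\Pi(e,0)=\big(\dot x/x,\ \dot\xi+\tfrac12\xi\big).$$

Fix $i\le n+k$, and let $\pi=\pi_i$. By (2), the vector $\pi a+(1-\pi)a^\perp$ is $O^*(1)$. By (b), it agrees with $(e,0)$ up to $\varepsilon(\mu)$ at every index of exponent $\pi$. At the other indices, row $i$ of $\Pi$ is at most $\varepsilon(\mu)$ in absolute value. So (1) yields $u_i=\pi a_i+O^*(\varepsilon(\mu))$, that is,

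$$\dot x_j/x_j=\pi_j+O^*(\varepsilon(\mu)),\qquad \dot\xi=O^*(\varepsilon(\mu)).$$

This proves (c).

The interval $J$ contains no critical value. Hence on $J$ the function $\varepsilon$ is the maximum of a multiple of $\mu^{1/2}$ and a multiple of $\mu^{-1/2}$. It follows that $\int_J\varepsilon\,d\mu/\mu\le4\eta$, and (d) follows by integration. □

## 3. Newton Steps After a Large Reduction

At a strictly feasible $x$, the scaled Newton direction is $p=-Pg$, where $g=X(c+Qx)/\mu-e$. An *inner step* replaces $x$ by the minimizer of $f(\cdot,\mu)$ on the ray $x+\alpha Xp$, $\alpha\ge0$. We write

$$\lambda(x,\mu)=\|p\|_H=(p^THp)^{1/2},\qquad \Phi(x,\mu)=f(x,\mu)-f(x(\mu),\mu).$$

We use the following results of [2]. That paper assumes a bounded feasible set, but their proofs need only the existence of the centers.

- **(F1)** If $\lambda<1$, then $\Phi\le\lambda^2/(1-\lambda^2)$. Moreover, $x+Xp$ is strictly feasible and has decrement at most $\lambda^2$ (Lemmas 3 and 4).
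- **(F2)** An inner step lowers $f$ by at least $\lambda-\ln(1+\lambda)$, so $\Phi\ge\lambda-\ln(1+\lambda)$ (Lemma 6).
- **(F3)** If $\lambda(x,\mu)<\frac12$, then at most $\frac{11\theta}{1-\theta}(\theta n+3\sqrt n)+\frac{11}3$ inner steps give $\lambda(\cdot,(1-\theta)\mu)<\frac12$ (Theorem 2). We call this an *outer iteration*.
- **(F4)** If $\lambda\le\frac12$, then $q(x)-q(x^*)\le(n+\frac32\sqrt n)\mu$ (Lemma 5 and the duality gap).

If $\lambda\le\frac12$, then by (F1) an inner step ends with $\Phi\le\frac{16}{15}\lambda^4\le\frac1{15}$. By (F2) the new decrement $\lambda^+$ is below $\frac12$. Since $t-\ln(1+t)\ge t^2/3$ on $[0,\frac12]$,

$$\lambda^+\le1.8\,\lambda^2. \tag{5}$$

We need two more formulas. With $v=x/x(\mu)$, expansion of $q$ at $x(\mu)$ gives

$$\Phi(x,\mu)=\tfrac12\|\xi(x,\mu)-\xi(\mu)\|^2+\sum_j(v_j-1-\ln v_j). \tag{6}$$

Next put $\hat x=x+Xp$ and

$$E=\|p\|_H^2-\|p\|^2=\|\xi(\hat x,\mu)-\xi(x,\mu)\|^2.$$

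Using $g^Tp=-\|p\|_H^2$ and writing $\beta=1/\alpha$, we obtain

$$\frac{d}{d\alpha}f(x+\alpha Xp,\mu)=\sum_j\frac{p_j^2}{\beta+p_j}-\|p\|^2-\Big(1-\frac1\beta\Big)E. \tag{7}$$

The step is strictly feasible if and only if $\beta+p_j>0$ for all $j$. It multiplies $x_j$ by $(\beta+p_j)/\beta$.

LEMMA 4. *Let $A\tilde x=b$ and $\tilde s=c+Q\tilde x-A^T\tilde y$. Then*

$$\Big(\frac{\hat x-\tilde x}{x},\ \xi(\hat x,\mu)-\xi(\tilde x,\mu)\Big)=\Pi\,(h,0),\qquad h=2e-\frac{\tilde x}x-\frac{x\tilde s}\mu .$$

PROOF. The vector $u=e-\tilde x/x$ lies in the range of $Z$, so $PHu=u$. Also $g=Hu-h+XA^T\tilde y/\mu$ and $PXA^T=0$. Hence $p+u=Ph$, which gives the first $n$ equations. Both sides of the claimed identity lie in the range of $D^{-1}Y$, and a vector in that range is determined by its first $n$ entries. □

For the reference pairs $(x^*,s^*)$ and $(x(\mu),s(\mu))$, the vector $h$ becomes

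$$h^*=2e-x^*/x-xs^*/\mu,\qquad h^\circ=2e-v-e/v .$$

THEOREM 1. *There is an absolute constant $C\ge1$ with the following property. Let $R>1$ and $\eta>0$ satisfy*

$$\zeta:=R\eta+R^{-1/2}\le(2n)^{-C}.$$

*Suppose that $\lambda(x^0,\bar\mu)\le\eta$, and that $\varepsilon\le\eta$ on $[\bar\mu/R^2,\bar\mu]$. Then two inner steps from $x^0$ for the parameter $\mu=\bar\mu/R$ give a point $x^2$ with $\lambda(x^2,\mu)\le(2n)^C\zeta$.*

We prove the theorem through two lemmas, both under its hypotheses. Put $r=\sqrt R$, so that $\eta\le\zeta/R$ and $1/r\le\zeta$. We take $C$ so large that each of the finitely many terms $O^*(\zeta)$ below is as small as required. The sets $B,T,N$ are those of Lemma 3 for $J=[\bar\mu/R^2,\bar\mu]$.

The intermediate point will satisfy

$$v_j=1+O^*(\zeta)\ \ (j\in B\cup N),\qquad v_j=r+O^*(1/r)\ \ (j\in T),\qquad \xi(x,\bar\mu)=\xi(\mu)+O^*(1/R). \tag{8}$$

LEMMA 5. *If $N=\emptyset$, then $x^0$ satisfies* (8). *Otherwise the result of the first inner step satisfies* (8).

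PROOF. Let $x=x^0$. By (F1) and (6) we have $x/x(\bar\mu)=e+O(\eta)$ and $\xi(x,\bar\mu)=\xi(\bar\mu)+O(\eta)$. By Lemma 3(d),

$$v_j=R^{\pi_j}(1+O^*(\eta)),\qquad \xi(x,\bar\mu)=\xi(\mu)+O^*(\eta). \tag{9}$$

This settles the case $N=\emptyset$, so let $N\neq\emptyset$. By Lemmas 1 and 3(a), the matrix $\Pi=\Pi(x,\mu)$ satisfies, for $j\in N$,

$$\Pi_{ji}=O(\eta)\quad(i\in B\cup T),\qquad \Pi_{ji}=O(r\eta)\quad(i>n). \tag{10}$$

We first estimate the direction outside $N$. By (2) and Lemma 3(b), $h^*$ is $O^*(R)$ on $N$ and is $O^*(1+R\eta)=O^*(1)$ on $B\cup T$. Lemma 4 and (10) give $p_j=O^*(1)$ for $j\in B\cup T$. They also give $\xi(\hat x,\mu)=O^*(1+r\eta R)=O^*(r)$. Since $\xi(x,\mu)=r\,\xi(x,\bar\mu)=O^*(r)$, we have

$$p_j=O^*(1)\quad(j\in B\cup T),\qquad E=O^*(R). \tag{11}$$

Next we claim that $(Pe_N)_j=1+O^*(\eta)$ for $j\in N$. Let $\bar\Pi$ and $\bar D$ belong to $(x(\bar\mu),\bar\mu)$. By Lemma 3(a) and (c),

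$$\bar\Pi(e_N,0)=(e_N,0)+O^*(\eta).$$

The vector $u=D^{-1}\bar D\,\bar\Pi(e_N,0)$ is fixed by $\Pi$. It differs from $(e_N,0)$ by $O^*(\eta)$ in its first $n$ entries, and by $O^*(r\eta)$ in the others. For $j\in N$, (10) therefore gives

$$(Pe_N)_j=u_j+O^*(\eta+r^2\eta^2)=1+O^*(\eta),$$

as claimed.

By (9), $h^\circ$ equals $2-R+O^*(\zeta)$ on $N$ and is $O(r)$ on $B\cup T$. Lemma 4, the claim, and (10) give $1+p_j-1/v_j=2-R+O^*(\zeta)$ for $j\in N$. Thus

$$p_j=1-R+O^*(\zeta)\qquad(j\in N). \tag{12}$$

Now put $\beta=R+\tau$ with $|\tau|\le\frac12$. By (11) and (12) this step is strictly feasible. The derivative (7), divided by $R^2$, equals

$$-\,|N|\,\frac{\tau}{1+\tau}+O^*(\zeta),$$

uniformly in $\tau$. By convexity, the line search selects $\beta=R+O^*(\zeta)$.

The step therefore multiplies $x_j$ by $(1+O^*(\zeta))/R$ for $j\in N$, and by $1+O^*(1/R)$ for $j\notin N$. It changes $\xi(x,\bar\mu)$ by a vector of norm $\sqrt E/(\beta r)=O^*(1/R)$. Together with (9), this gives (8). □

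LEMMA 6. *An inner step from a point $x$ that satisfies* (8) *ends with $\Phi=O^*(\zeta^2)$.*

PROOF. Put $\mu''=\bar\mu/R^2$. By (8) and Lemma 3(d),

$$x_j\asymp x_j(\mu)\ \ (j\in B\cup N),\qquad x_j\asymp x_j(\bar\mu)\ \ (j\in B\cup T),\qquad x_j\asymp R\,x_j(\mu'')\ \ (j\in T\cup N).$$

We apply Lemma 3(a) at $\mu$, $\bar\mu$, and $\mu''$ respectively. It follows that $\Pi=\Pi(x,\mu)$ satisfies

$$\Pi_{ij}=O(\eta)\quad\text{whenever exactly one of }i,j\text{ lies in }B\cup N. \tag{13}$$

For $j\in T$, Lemma 3(b) gives $x_j^*/x_j=O(\eta)$ and $x_js_j^*/\mu\asymp x_j(\mu'')s_j^*/\mu''\le\eta$. With (2) and (8) we obtain

$$\begin{aligned}
h_j^*&=2+O(\eta), & h_j^\circ&=2-r+O^*(1/r) &&(j\in T),\\
h_j^*&=O^*(1), & h_j^\circ&=O^*(\zeta) &&(j\in B\cup N).
\end{aligned}$$

Lemma 4 with $h^\circ$, together with (13), gives

$$\hat x_j/x_j(\mu)=1+O^*(\zeta+r\eta)=1+O^*(\zeta)\qquad(j\in B\cup N). \tag{14}$$

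For the remaining indices we use the reference pair

$$(\tilde x,\tilde s)=(1-2/r)(x^*,s^*)+(2/r)(x(\mu),s(\mu)).$$

Its vector is $h=(1-2/r)h^*+(2/r)h^\circ$. On $T$ the leading terms cancel, so $h$ is $O^*(1/R)$ there. On $B\cup N$ it is $O^*(1)$. By (13), the entries of $\Pi(h,0)$ outside $B\cup N$ are $O^*(1/R)$.

For $j\in T$ we have $\tilde x_j/x_j(\mu)\le\eta+2/r$. Also $\xi(\tilde x,\mu)=(2/r)\xi(\mu)$. Lemma 4 therefore yields

$$\hat x_j/x_j(\mu)=O^*(1/r)\quad(j\in T),\qquad \xi(\hat x,\mu)=O^*(1/r). \tag{15}$$

Consider the step length $\alpha=1-1/r$, which leads to $x'=x/r+(1-1/r)\hat x$. From (8), (14), and (15),

$$x'/x(\mu)=e+O^*(\zeta),\qquad \xi(x',\mu)=\xi(x,\bar\mu)+O^*(1/r)=\xi(\mu)+O^*(\zeta).$$

So $x'$ is strictly feasible, and $\Phi(x',\mu)=O^*(\zeta^2)$ by (6). The exact line search does at least as well. □

PROOF OF THEOREM 1. Inner steps do not increase $\Phi$. Hence Lemmas 5 and 6 give $\Phi(x^2,\mu)=O^*(\zeta^2)$. By (F2), $\lambda(x^2,\mu)=O^*(\zeta)$. □

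## 4. The Algorithm

The critical values are not known in advance. The algorithm therefore tries a reduction factor $R$, squares it after a success, and takes its square root after a failure. It does not use $F$, $W$, or $\kappa$.

**Algorithm**

*Input:*

- initial and final parameters with $\mu_0\ge16\mu_f>0$;
- a strictly feasible $x^0$ with $\lambda(x^0,\mu_0)<\frac12$;
- $R_0=(2n)^{4C+4}$, with $C$ from Theorem 1.

```
begin
  x := x⁰;  μ := μ₀;  R := R₀;
  while μ > μ_f do
  begin (round)
    take inner steps until λ(x, μ) ≤ R^(-2);
    x⁺ := result of two inner steps from x for the parameter μ/R;
    if λ(x⁺, μ/R) ≤ R^(-1/4) then
      x := x⁺;  μ := μ/R;  R := R²                      (success)
    else if R > R₀ then
      R := √R                                            (retreat)
    else
      do ⌈√n⌉ outer iterations with θ = 1/(2√n)          (fallback)
  end (round)
end.
```

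The output satisfies $\lambda<\frac12$ and $\mu\le\mu_f$, so (F4) bounds its objective error by $(n+\frac32\sqrt n)\mu_f$.

## 5. Convergence Analysis

We begin with a fixed schedule, and then turn to the algorithm of Section 4.

THEOREM 2. *Fix* (QP) *and $\sigma\in(1,\frac32)$, and put $\gamma=\min\{\frac32-\sigma,\frac12(\sigma-1)\}$. There is a constant $K$ such that the following holds for all sufficiently small $\bar\mu$. If $\lambda(x^0,\bar\mu)\le\sqrt{\bar\mu}$, then two inner steps for $\mu=\bar\mu^\sigma$ give $\lambda\le K\bar\mu^\gamma$. A further $j$ inner steps give $\lambda\le\sqrt\mu$, where $j$ is the least integer with $2^j\gamma>\sigma/2$.*

PROOF. Below the smallest critical value, $\varepsilon(\mu)=K_0\sqrt\mu$ for a constant $K_0\ge0$. Apply Theorem 1 with $R=\bar\mu^{1-\sigma}$ and $\eta=(1+K_0)\sqrt{\bar\mu}$. This gives the first claim. By (5), each further step replaces $1.8\lambda$ by at most its square, which gives the second. □

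The hypothesis of Theorem 2 is restored at the end, so the update can be repeated. For example, $\mu:=\mu^{4/3}$ can eventually be used forever, with five inner steps per update.

THEOREM 3. *Counting discarded steps, the algorithm takes*

$$O\Big(\min\Big\{\sqrt n\ln\frac{\mu_0}{\mu_f},\ \ n^{2.5}\ln(2n\kappa)+n^2\ln\ln\frac{\mu_0}{\mu_f}\Big\}\Big)$$

*inner steps. The implied constant is absolute.*

PROOF. We first bound the cost of a round. After a success we have $\lambda\le\min\{\frac14,R^{-1/8}\}$ for the new $R$. Hence $1.8\lambda\le R^{-1/16}$, and by (5) the next centering takes at most five steps. After a retreat no centering is needed. At the start and after a fallback, centering takes $O(\ln\ln R_0)=O(\sqrt n)$ steps. A fallback itself takes $O(\sqrt n)$ steps by (F3). The total is therefore

$$O\big(\#\text{successes}+\#\text{retreats}+\sqrt n\,(1+\#\text{fallbacks})\big). \tag{16}$$

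Every success and every fallback lowers $\ln\mu$ by at least $\frac12$. There are no more retreats than successes. This proves the first bound.

For the second bound, suppose that a round starts with

$$|\ln\mu-\ln\mu_c|\ge6\ln(RG)\quad\text{for every critical }\mu_c. \tag{17}$$

Then $\varepsilon\le R^{-2}$ on $[\mu/R^2,\mu]$. Theorem 1 applies with $\eta=R^{-2}$ and $\zeta\le2R^{-1/2}$. Since $R\ge R_0$, it gives $\lambda(x^+,\mu/R)\le R^{-1/4}$, so the round is a success.

Consequently, a failure with factor $R$ can occur only when $\ln\mu$ lies in one of at most $2n^2$ intervals of length $12\ln(RG)$. In particular, there are $O(n^2\ln(R_0G))=O(n^2\ln(2n\kappa))$ fallbacks.

Say that a round has level $i$ if $R=R_i:=R_0^{2^i}$. Between two retreats at level $i\ge1$ there is a success at level $i-1$, which lowers $\ln\mu$ by $\frac12\ln R_i$. So the number of retreats at level $i$ is at most

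$$2n^2\,(25+24\ln G/\ln R_i).$$

A round at level $i\ge1$ is preceded by a success at level $i-1$ that leaves $\mu>\mu_f$. The highest level $i_{\max}$ is therefore $O(\ln\ln(\mu_0/\mu_f))$.

Summing over the levels gives $O(n^2(i_{\max}+\ln G))$ retreats. The number of successes exceeds the number of retreats by at most $i_{\max}+1$. Substitution in (16) completes the proof. □

The last theorem shows that the range of $\sigma$ in Theorem 2 cannot be enlarged beyond $\frac32$, even if any fixed number of steps is allowed in place of two.

THEOREM 4. *Consider*

$$\min\{x_1+x_2+\tfrac12(x_1+x_3)^2:\ x\ge0\},$$

*and fix $\sigma\in(\frac32,2)$. Starting at $x(\bar\mu)$, the number of inner steps needed to reach $\lambda(\cdot,\bar\mu^\sigma)<\frac12$ tends to infinity as $\bar\mu\to0$.*

PROOF. Put $t=\sqrt{\bar\mu}$, $\mu=\bar\mu^\sigma$, $R=\bar\mu/\mu$, and $S=Rt$. Then $S\to\infty$ and $S^2/R\to0$. We write $\sim$ when a ratio tends to one.

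Let $y=x_1+x_3$ and $\hat y=\hat x_1+\hat x_3$. The Newton equations give

$$\hat y=\frac{2\mu y-x_1^2}{\mu+x_1^2+x_3^2},\qquad p=\Big(1-\frac{x_1(1+\hat y)}\mu,\ 1-\frac{x_2}\mu,\ 1-\frac{x_3\hat y}\mu\Big),\qquad E=\frac{(y-\hat y)^2}\mu .$$

In each step, $\beta$ is the zero of (7).

*First step.* Here $x=(t^2/(1+y),\,t^2,\,t^2/y)$ with $y\sim t$. So $\hat y\sim-t^2$, and

$$p_2=1-R,\qquad p_1-p_2\sim S,\qquad p_3\sim S,\qquad E\sim R.$$

Feasibility forces $\beta>R-1$. In the sum in (7), the terms $j=1,3$ are thus $o(R^2)$, whereas $\|p\|^2\sim2R^2$. Hence $\beta+p_2\to\frac12$. The new point has $x_1/\mu\sim S$, $x_2/\mu\to\frac12$, and $x_3\sim t$.

*Second step.* Now $p_1\sim-S$, $p_2\to\frac12$, $p_3\to-1$, and $E\sim R$. Since $\beta>-p_1\to\infty$ and $S^2=o(R)$, equation (7) gives $\beta+p_1\sim S^2/R$. The new point has $x_1/\mu\sim S^2/R\to0$, $x_2/\mu\to\frac12$, and $x_3\sim t$.

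*Third step.* Now $p_1\to1$, $p_2\to\frac12$, $p_3=-1+O(1/R)$, and $E\sim R$. For $\beta=1+\tau/\sqrt R$ with fixed $\tau>0$, the derivative (7) equals $\sqrt R\,(1/\tau-\tau+o(1))$. So $\beta-1\sim R^{-1/2}$. The new point satisfies

$$x_1/\mu\to0,\qquad (x_2/\mu,\ x_3/\sqrt\mu)\to(z_2,z_3)\ne(1,1),\qquad z_2,z_3>0, \tag{18}$$

with $(z_2,z_3)=(\frac34,1)$.

*Later steps.* We show that an inner step preserves (18). Under (18), $p$ tends to $(1,\bar p_2,\bar p_3)$, where

$$\bar p_2=1-z_2,\qquad \bar p_3=\frac{1-z_3^2}{1+z_3^2},\qquad (\bar p_2,\bar p_3)\ne0.$$

Let $\psi(z_2,z_3)=z_2-\ln z_2+\frac12z_3^2-\ln z_3$, which is minimized at $(1,1)$. Up to an additive constant, the convex line-search function converges to

$$\psi\big(z_2(1+\alpha\bar p_2),\ z_3(1+\alpha\bar p_3)\big)-\ln(1+\alpha).$$

This function is strictly convex, decreases at $\alpha=0$, and tends to infinity at the right end of its domain. The step lengths therefore converge to its finite minimizer, and $x_1/\mu$ still tends to zero. At that minimizer the $\psi$-term has derivative $1/(1+\alpha)\ne0$. So the new limit of $(x_2/\mu,x_3/\sqrt\mu)$ is again different from $(1,1)$.

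After any fixed number of steps, then, $|p_1|$ tends to $1$ or to infinity. Since $\lambda\ge|p_1|$, the theorem follows. □

## 6. Concluding Remarks

### 6.1. The Size of $\kappa$

The range of $Y$ is the kernel of $\begin{pmatrix}A&0\\F&-I\end{pmatrix}$. If $A$ and $F$ are integral, Cramer's rule shows that $\kappa$ is at most the largest absolute subdeterminant of $\binom AF$, the empty determinant being 1.

In particular, $\kappa=1$ if $A$ is totally unimodular and $Q$ is diagonal. For network flows with arbitrary real separable convex quadratic costs that satisfy our assumptions, Theorem 3 thus gives $O(n^{2.5}\ln(2n)+n^2\ln\ln(\mu_0/\mu_f))$ steps.

Now let $A$ and $Q$ be any integral matrices, of total input length $L_0$. Symmetric Gaussian elimination gives a factor $F$ whose entries are minors of $Q$, so $\ln\kappa=O(nL_0)$ by Hadamard's inequality. In the setting of [2], $\ln(\mu_0/\mu_f)=O(L)$, where $L$ also includes the lengths of $b$ and $c$. The bound $O(\sqrt nL)$ of [2] then becomes

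$$O\big(\min\{\sqrt nL,\ n^{3.5}L_0+n^2\ln L\}\big).$$

### 6.2. Comparison with Methods That Stay Near the Path

For LP, the method of [1] matches, up to a polynomial factor, every method that moves along line segments in a wide neighborhood of the central path. For QP, all methods of this kind can be far slower than the barrier method. The following elementary lemma reflects the obstruction found in [10].

LEMMA 7. *For $\min\{x_1+\frac12x_2^2:x\ge0\}$ and $\Gamma\ge1$, let $\mathcal N$ be the set of points $x$ such that $\Gamma^{-1}e\le x/x(\mu)\le\Gamma e$ for some $\mu$. A polygonal path in $\mathcal N$ from $x(1)$ to a point with $q(x)\le\mu_f$ has at least*

$$\frac{\ln(1/(2\mu_f))}{2\ln(4\Gamma^6)}$$

*segments.*

PROOF. Since $x(\mu)=(\mu,\sqrt\mu)$, we have $\Gamma^{-3}\le x_1/x_2^2\le\Gamma^3$ on $\mathcal N$. Let a segment join $x$ to $x'$, with $x_2'=\tau x_2$ and $\tau<1$. The point $z=\tau x+(1-\tau)x'$ satisfies $z_1\ge\tau\Gamma^{-3}x_2^2$ and $z_2\le2\tau x_2$. Since $z\in\mathcal N$, it follows that $\tau\ge1/(4\Gamma^6)$. Along the whole path, $x_2$ must fall from $1$ to at most $\sqrt{2\mu_f}$. □

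On the same problem, the algorithm of Section 4 takes $O(\ln\ln(1/\mu_f))$ steps. The freedom to leave every fixed neighborhood, which [2] allows, thus gives an exponential saving here.

### 6.3. Scope of the Results

We count Newton steps with exact line searches in exact arithmetic. The second bound of Theorem 3 improves on the first only when $\ln(\mu_0/\mu_f)$ is large compared with $n^2\ln(2n\kappa)$.

Specialized finite algorithms avoid the doubly logarithmic term for LP [4], [13], for strictly convex QP [6], and for separable quadratic flows [14]. Our results concern what the ordinary primal Newton step achieves on general convex QP. We do not know whether some schedule for $\mu$ removes that term while keeping this step.
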